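\documentclass[11pt]{article}
\usepackage[margin=2.5cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\Hist}{\mathcal{H}}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{On the Memory of Private Online Convex Optimization:\\
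Optimal Rates with Bounded Secret State in $\ell_p$-Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private stochastic convex optimization can be solved at the optimal rate with streaming data and continual release, but the online Frank-Wolfe method that does so keeps at least $d$ unreleased numbers. This paper determines what is possible with only $s$ secret bits and unlimited public memory. For smooth losses in $\ell_p$ geometry with $1\le p\le2$, i.i.d.\ data and $(\eps,\delta)$-privacy, the minimax excess risk is
\[
\sqrt{\frac{d}{sn}}+\frac{d^{3/4}}{n^{3/4}\sqrt{s\eps}}+\frac{\sqrt d}{n\eps}
\]
up to logarithmic factors, for every $n$ above an explicit threshold. The middle term is a joint cost of privacy and memory that neither constraint produces alone. It follows that, once $n\eps^2\ge d^{3/5}$, matching an unrestricted curator takes $\tilde\Theta(\min\{d,\eps\sqrt{nd}\})$ bits. The main contribution is the lower bound. It is unconditional, covers ordinary space-bounded streaming algorithms, and is proved by simulating the algorithm on a parameter shifted along the F\"ollmer process of its posterior. We also find the optimal large-sample rate for $2<p\le\infty$, and show that the nearly dimension-free guarantees known for the $\ell_1$ ball and for high dimensional bandits need a secret state of nearly linear size.
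\end{abstract}

\tableofcontents

\section{Introduction}
Stochastic convex optimization (SCO) asks for a point of a convex set $\mathcal C\subset\R^d$ that nearly minimizes $F(\theta)=\E_{x\sim P}f(\theta,x)$, given $n$ independent samples from $P$. Under $(\eps,\delta)$-differential privacy (DP), the optimal excess risk in $\ell_p$ geometry with $1<p\le2$ is $1/\sqrt n+\sqrt d/(n\eps)$ up to logarithms \cite{BFTT,AFKT,BGN}. Han et al.\ \cite{Han} attain it for smooth losses with an online Frank-Wolfe method that reads each sample once and releases a point after every sample.

Their motivation is that samples cannot be kept, and they picture a private online algorithm as a recursion that computes $\theta_t$ from $\theta_{t-1}$, $x_t$ and noise. Taken literally, such a recursion hides nothing between steps. It is then locally private, and its risk is of order $\sqrt{d/(n\eps^2)}$ \cite{DJW}. The method of \cite{Han} does better because it also carries $O(d\log n)$ unreleased numbers. This secret state is the part of the system that must be trusted, and it is the resource that separates the local model from the central one. We ask how the optimal risk depends on its size $s$.

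Two lower bounds are easy to guess. Memory alone suggests $\sqrt{d/(sn)}$, and privacy alone gives $\sqrt d/(n\eps)$. The real question is whether the two constraints interact. For i.i.d.\ data and approximate DP this is delicate. Later samples resemble earlier ones, so a few stored bits can tell the algorithm how to extract many bits from later samples at almost no privacy cost to those samples. A lower bound must therefore limit how far a short state can be amplified by the stream itself.

\begin{table}[t]
\centering
\caption{Bounds under $(\eps,\delta)$-DP and continual release, with $\mathrm{polylog}\le s\le d$. Excess risks are capped at a constant. The last two rows are regrets.}
\label{tbl}
\resizebox{\textwidth}{!}{
\begin{tabular}{lllll}
\toprule
Setting & Theorem & Secret state & Rate & Range\\
\midrule
$1<p\le2$ & \cite{Han} & $O(d\log n)$ reals & $\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\eps}\big)$ & \\[3pt]
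$1\le p\le2$ & Corollary~\ref{cor-rate} & $s$ bits & $\tilde\Theta\big(\sqrt{\frac d{sn}}+\frac{d^{3/4}}{n^{3/4}\sqrt{s\eps}}+\frac{\sqrt d}{n\eps}\big)$ & \eqref{eq-range}\\
\midrule
$2<p\le\infty$ & \cite{Han} & $O(d\log n)$ reals & $\tilde O\big(\frac{d^{1/2-1/p}}{\sqrt n}+\frac{d^{1-1/p}}{n\eps}\big)$ & \\[3pt]
 & Theorems~\ref{thm-upper}, \ref{thm-largep} & $s$ bits & $\tilde\Theta\big(\frac{d^{1-1/p}}{\sqrt{sn}}\big)$ & $n\ge\max\{\frac d{\eps^2},\frac{d^2}s\}$\\
\midrule
$\ell_1$ ball & \cite{Han} & $O(d)$ reals & $\tilde O\big(\frac1{\eps\sqrt n}\big)$ & \\[3pt]
 & Theorem~\ref{thm-l1} & $s$ bits & $\Omega\big(\sqrt{\frac d{sn}}\big)$ & \\
\midrule
Bandits & \cite{Han} & $O(d)$ reals per arm & $\tilde O(1/\eps^2)$ & \\
 & Theorem~\ref{thm-l1} & $s$ bits & $\Omega(\min\{T,d/s\})$ & \\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Our Contributions}
Table~\ref{tbl} lists the results. Throughout we write
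\begin{equation}\label{eq-psi}
\Psi(n)=\alpha_1+\alpha_2+\alpha_3,\qquad
\alpha_1=\sqrt{\frac d{sn}},\quad
\alpha_2=\frac{d^{3/4}}{n^{3/4}\sqrt{s\eps}},\quad
\alpha_3=\frac{\sqrt d}{n\eps}.
\end{equation}

\paragraph{Case of $1\le p\le2$.}
We prove that the minimax excess risk is $\tilde\Theta(\min\{1,\Psi(n)\})$ whenever
\begin{equation}\label{eq-range}
n\ \ge\ \max\Big\{\frac{d^{5/3}}{s^{4/3}\eps^{2/3}},\ \frac d{s\eps^2}\Big\}.
\end{equation}
The term $\alpha_2$ is the largest of the three when $s^2/d\le n\eps^2\le d$. In that phase, accuracy $\alpha$ costs $d/(s^{2/3}\alpha^{4/3}\eps^{2/3})$ samples.

In particular, for $d^{3/5}\le n\eps^2\le d$ the unrestricted private rate needs $\tilde\Theta(\eps\sqrt{nd})$ bits. Without privacy, a streaming algorithm estimates a Euclidean mean to the same accuracy with $\tilde O(n\eps^2)$ bits in total, by averaging and writing out one group of coordinates at a time. Privacy therefore raises the memory from $n\eps^2$ to the geometric mean of $n\eps^2$ and $d$.

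\paragraph{Case of $2<p\le\infty$.}
Here a hard sample has only $O(\log d)$ bits, so it fits in memory and a per-sample information bound is too weak. We prove that a private algorithm with $s$ secret bits overfits its sample by at most $\tilde O(\sqrt{s/n})$, however long its public output is. This gives the rate $d^{1-1/p}/\sqrt{sn}$.

\paragraph{The $\ell_1$ ball and online decision making.}
The guarantees of \cite{Han} in these two settings depend only logarithmically on $d$. We show that any such guarantee needs $\tilde\Omega(d)$ secret bits.

\paragraph{What is not settled.}
Outside \eqref{eq-range} our bounds can differ polynomially. For example, for constant error with constant $\eps$ and $n=\tilde O(\sqrt d)$, they show that $\tilde\Omega(d^{2/3})$ bits are necessary and $\tilde O(d^{3/4})$ bits are sufficient. Our algorithm uses random codebooks and is not computationally efficient. Its guarantee is in expectation.

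\subsection{Other Related Work}
\textbf{Privacy and Space:}
Dinur et al.\ \cite{DSWZ} separated private from non-private space for a specially built problem, under cryptographic assumptions. Epasto, Lyu and Manurangsi \cite{ELM} proved unconditional separations for user-level privacy on worst-case streams. Our bounds concern item-level privacy and need accuracy only on i.i.d.\ data. Pan-privacy \cite{DNPRY,AJM} limits how often the state is exposed, while we limit its size. Allen et al.\ \cite{Allen} consider a small trusted memory with encrypted external storage. With encryption a short key is enough, so it matters that we use the standard information-theoretic definition of DP.

\textbf{Lower Bounds under One Constraint:}
Rates like $\alpha_1$ are known for memory or communication limits \cite{Shamir,SD,BHO}, and Theorem~\ref{thm-l1} adapts Shamir's hide-and-seek argument \cite{Shamir}. The term $\alpha_3$ is the fingerprinting bound \cite{BUV}; see \cite{NSS} for privacy lower bounds through Gaussian data processing. Our proof of the term $\alpha_2$ uses Lehec's stochastic approach to entropy inequalities \cite{Lehec}. It also draws on the use of reverse hypercontractivity in converses \cite{LHV} and on the shifting of correlations in \cite{HLPS}.

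\textbf{Algorithmic Tools:}
Our outer loop combines the recursive gradients of \cite{Han} with the dyadic sample allocation of \cite{AFKT}. The inner loop samples a codeword as in the Poisson private representation \cite{LCOL}, and recovers it from side information as in Wyner--Ziv coding \cite{WZ,LA}. It also uses amplification by coordinate sampling \cite{CSOK}, propose-test-release \cite{DL}, and the stopping-time analysis of \cite{GLMRT}.

\section{Preliminaries}\label{sec-prelim}
\paragraph{Notations.}
We write $q=p/(p-1)$ for the dual exponent and $\|\cdot\|$ for the Euclidean norm. The standard Gaussian measure on $\R^d$ is $\gamma$, and $\KL(\nu)$ is short for $\KL(\nu\,\|\,\gamma)$. Recall that $\|\mean(\nu)\|^2\le2\KL(\nu)$. Logarithms are natural. The symbols $c$, $C$ and $\lesssim$ involve absolute constants only, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(nd/(\eps\delta))$. We assume throughout that
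\[
0<\eps\le1,\qquad 0<\delta\le\min\{\eps^2/(2d),\,1/n\},\qquad s\ge1 .
\]
In upper bounds, $s$ is to be read as $\min\{s,d\}$.

\subsection{SCO with Streaming Data and Secret State}
\begin{assumption}\label{as}
The set $\mathcal C$ is convex and compact, with $\ell_p$ diameter at most $D$. Each $f(\cdot,x)$ is convex, with $\|\nabla f(\theta,x)\|_q\le L$ and $\|\nabla f(\theta,x)-\nabla f(\theta',x)\|_q\le\beta\|\theta-\theta'\|_p$ on $\mathcal C$.
\end{assumption}

\begin{definition}[Online Algorithm with $s$ Secret Bits]
The algorithm has secret states $S_t\in\{0,1\}^s$ and public messages $Y_t$ in standard Borel spaces. The pair $(Y_0,S_0)$ is drawn independently of the data. At time $t$, the pair $(Y_t,S_t)$ is drawn from an arbitrary Markov kernel given $(Y_{<t},S_{t-1},x_t)$. The released point $\theta_t\in\mathcal C$ is a function of $Y_{\le t}$. We call $Y=Y_{0:n}$ the transcript and write $S=S_{0:n}$.
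\end{definition}

Computation within a step is free, and so is rereading the transcript. Stored private randomness counts toward $s$. A streaming algorithm with $s$ bits of total memory and a write-only output is a special case.

\subsection{Differential Privacy}
\begin{definition}[$(\eps,\delta)$-DP \cite{DR}]
The algorithm is $(\eps,\delta)$-DP if $\PP(Y\in\mathcal E\mid\mathcal D)\le e^\eps\PP(Y\in\mathcal E\mid\mathcal D')+\delta$ for all events $\mathcal E$ and all fixed streams $\mathcal D,\mathcal D'$ that differ in one entry.
\end{definition}

Privacy is required on all streams, and accuracy only on i.i.d.\ streams. The minimax risk is
\[
\Risk_p(n,s)=\sup_{\mathcal C,f}\ \inf_{\text{algorithms}}\ \sup_P\ \E\big[F(\theta_n)-\min\nolimits_{\mathcal C}F\big].
\]
Here $(\mathcal C,f)$ satisfies Assumption~\ref{as} with $D=2$ and $L=\beta=1$, and the algorithms are $(\eps,\delta)$-DP with $s$ secret bits.

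\begin{lemma}\label{lem-info}
Run such an algorithm on independent samples in $\{\pm1\}^d$. The posterior of $x_t$ given $(Y,S)$ depends only on $(Y_{\le t},S_{t-1},S_t)$, and
\[
I(x_t;Y)\le2\eps^2,\qquad I(x_t;Y,S)\le4s .
\]
\end{lemma}
\begin{proof}
The first claim holds because $x_t$ enters only the $t$-th kernel. Let $\ell_x\le1/\PP(x_t=x)$ be the density of $\law(Y\mid x_t=x)$ with respect to $\law(Y)$. Privacy gives $\E(\ell_x-e^\eps)_+\le\delta$ and $\E(1-e^\eps\ell_x)_+\le\delta$ for every $x$. By convexity,
\[
\ell\log\ell-\ell+1\le\eps^2+(\ell-e^\eps)_+\log\ell+(1-e^\eps\ell)_+ .
\]
Averaging gives $I(x_t;Y)\le\eps^2+\delta(d\log2+1)\le2\eps^2$. The two states add at most $2s\log2$.
\end{proof}

\section{DP Online Frank-Wolfe with Bounded Secret State}\label{sec-upper}
In this section we give an algorithm whose rate is
\[
\bar\Psi(n)=\Psi(n)+\frac d{s^{3/4}n\eps}.
\]
The additional term is at most $\alpha_2$ if $ns\eps^2\ge d$, and at most $\alpha_3$ if $s\ge d^{2/3}$. Fix a large constant $C_0$, put $H=\lceil C_0\log(2nd/(\eps\delta))\rceil$, and assume that at least $C_0H^3$ secret bits are available. Let $\varrho=\min\{1,d^{1/q-1/2}\}$ and $\chi_p=\max\{1,d^{1/2-1/p}\}$.

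\subsection{Mean Estimation}
The subroutine receives $N\le n$ vectors with $\|z_t\|_q\le\varrho$, which implies $\|z_t\|\le1$. It cuts the coordinates into blocks and the stream into slots of $m\approx Ns/d$ samples. Each block is averaged in one secret slot out of $r$, and Gaussian noise is added. The secrecy of the slot amplifies privacy, provided that the results are held back until all $r$ slots have passed. There is no room to hold them. We therefore keep only a short label of each result, and recover the result later from its label and fresh samples. A private alarm stops the algorithm if the slots do not resemble each other.

Recovery needs noise of size $\sqrt{r/m}$, and privacy needs noise of size $\sqrt{s/r}/(m\eps)$. Balancing the two gives $\alpha_2$.

\paragraph{Parameters.}
Let $J=\min\{d,\lfloor s/(C_0H^3)\rfloor\}$, with $s$ the actual number of bits, and let $m=\lfloor NJ/(4d)\rfloor$. If $m=0$ the subroutine outputs $0$. Otherwise set
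\begin{gather*}
r=\max\Big\{1,\Big\lfloor\min\Big\{\frac{\sqrt{J/m}}\eps,\sqrt J,\frac dJ\Big\}\Big\rfloor\Big\},\qquad g=rH,\qquad R=\Big\lceil\frac d{Jr}\Big\rceil,\qquad d'=RJg,\\
\Delta=13\sqrt{\frac Hm}+\frac{30H^2}{m\eps},\qquad
\sigma=1200\Big(\sqrt H\,\Delta+\frac{H\sqrt J}{mr\eps}\Big).
\end{gather*}

\paragraph{Blocks and slots.}
Pad the inputs with zeros to dimension $d'$. Split a Haar orthogonal $d'\times d'$ matrix $O$ into $RJ$ blocks $O_b$ of $g$ rows, and put $M_b=\sqrt{d'/g}\,O_b$. There are $R$ rounds. Each handles $J$ blocks and consists of $2r$ slots of $m$ samples, so $2rRm\le N$ samples are used. The blocks of a round are spread evenly, in a fixed way, over its last $r$ slots. We write $\dec(b)$ for the slot assigned to $b$. Let $y_{b,l}$ be the average of $M_bz_t$ over slot $l$, after each coordinate of each term is rounded to the nearest multiple of $1/(md')$.

\paragraph{Codebooks.}
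A codebook is a Poisson process $\{(c_i,t_i)\}$ of unit intensity on $\R^g\times(0,\infty)$, in which each point has an independent uniform label of $5H$ bits. With $\varphi_\sigma$ the density of $\mathcal N(0,\sigma^2I_g)$, define for $y\in\R^g$
\[
t_i(y)=\frac{t_i}{\varphi_\sigma(c_i-y)},\qquad
\pi_y(i)=\frac{t_i(y)^{-2}}{\sum_jt_j(y)^{-2}},\qquad
\mathcal L(y)=\{i:t_i(y)\le e^H\}.
\]

\begin{algorithm}[ht]
\caption{Private Mean Estimation with Stored Labels}\label{alg-mean}
\begin{algorithmic}[1]
\STATE Publish $O$ and an independent codebook for each block.
\FOR{each round}
\STATE For each of its blocks $b$, secretly draw $\tau_b$ uniformly from its first $r$ slots. The draws are independent, conditioned on no slot being chosen more than $6J/r+H$ times.
\FOR{each slot $l$ of the round}
\STATE Accumulate $y_{1,l}$, and $y_{b,l}$ for all $b$ with $l\in\{\tau_b,\dec(b)\}$. Let $\Delta_l=\|y_{1,l}-y_{1,1}\|$.
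\STATE \textbf{Alarm:} with probability $\big(1+\exp(-\frac{m\eps}{30H}(\Delta_l-\Delta))\big)^{-1}$, halt and output $0$.
\STATE For each $b$ with $\tau_b=l$, draw $K_b\sim\pi_{y_{b,l}}$ and store only its label.
\STATE For each $b$ with $\dec(b)=l$, publish the point of $\mathcal L(y_{b,l})$ with the stored label, and call its codeword $\hat c_b$. If there is no unique such point, halt and output $0$.
\ENDFOR
\ENDFOR
\STATE Take the first $d$ coordinates of $\frac g{d'}\sum_bM_b^\top\hat c_b$. Output an $\ell_q$-nearest point $\hat\mu$ of $\{\|\cdot\|_q\le\varrho\}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop-mean}
Algorithm~\ref{alg-mean} has at most $s$ secret bits and is $(\eps,\delta)$-DP. On i.i.d.\ inputs with mean $\mu$, it satisfies $\E\|\hat\mu-\mu\|_q\le\tilde O(\varrho\,\chi_p\bar\Psi(N))$.
\end{proposition}
The proof is in Section~\ref{pf-mean}.

\subsection{$\ell_p$-setup for $1\le p\le\infty$}
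Algorithm~\ref{alg-fw} keeps its iterates and all its gradient estimates in public memory. For $k\ge1$, let $N_k$ be the largest power of two dividing $k$, and let $k^-=k-N_k$. By convention, the gradient term with index $k^-=0$ is zero.

\begin{algorithm}[ht]
\caption{Private Online Frank-Wolfe with Bounded Secret State}\label{alg-fw}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a point $w_1\in\mathcal C$. Set $G_0=0$. At every time $t$, release the newest iterate as $\theta_t$.
\FOR{$k=1,2,\dots$}
\STATE Set $B_k=(L+4\beta D)N_k/k$.
\STATE Run a fresh copy of Algorithm~\ref{alg-mean} on $z=\frac{\varrho}{B_k}\big(\nabla f(w_k,x)-\nabla f(w_{k^-},x)\big)$ for the next $N_k$ samples $x$, skipping any that it does not use. Let $\hat\mu_k$ be its output.
\STATE $G_k=G_{k^-}+B_k\hat\mu_k/\varrho$, \quad $v_k\in\arg\min_{v\in\mathcal C}\langle G_k,v\rangle$, \quad $w_{k+1}=w_k+\frac2{k+1}(v_k-w_k)$.
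\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy and Convergence Guarantee]\label{thm-upper}
Under Assumption~\ref{as}, Algorithm~\ref{alg-fw} has at most $s$ secret bits and is $(\eps,\delta)$-DP. For every $t\in[n]$,
\[
\E F(\theta_t)-\min_{\mathcal C}F\le\tilde O\big(D(L+\beta D)\,\chi_p\,\bar\Psi(t)\big).
\]
\end{theorem}
The proof is in Section~\ref{pf-upper}.

\section{Lower Bounds}\label{sec-lower}
\subsection{$\ell_p$-setup for $1\le p\le2$}
The following is our main theorem. It holds already for linear losses.

\begin{theorem}[Lower Bound]\label{thm-lower}
For all $n,d,s\ge1$ and $1\le p\le\infty$,
\[
\Risk_p(n,s)\ \ge\ c\,\min\Big\{1,\ \alpha_1+\min\big\{\alpha_2,\ \alpha_2^{4/5}(s/d)^{1/10}\big\}+\alpha_3\Big\}.
\]
In particular, $\Risk_p(n,s)\ge c\min\{1,\Psi(n)\}$ whenever $n\ge d^{5/3}s^{-4/3}\eps^{-2/3}$.
\end{theorem}

The hard samples are
\begin{equation}\label{eq-hard}
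x_t=\sign(X_t+Z_t),\qquad X_t=\mu+A_t,\qquad A_t,Z_t\sim\gamma\ \text{ independent},
\end{equation}
where $\mu$ is unknown and the sign is taken in each coordinate. The theorem follows from a bound on what the transcript reveals about $\mu$.

\begin{proposition}\label{prop-info}
Let $\mu\sim\mathcal N(0,b^2I_d)$ with $b\le1/4$. Every $(\eps,\delta)$-DP algorithm with $s$ secret bits satisfies $I(\mu;Y)\le b^2\min\{4ns,\,2n^2\eps^2\}$. Moreover, for all $W\in[n]$ and $0<\eta\le1$,
\begin{equation}\label{eq-info}
I(\mu;Y)\ \lesssim\ \frac{ns}{\eta W}\big(1+b^2\sqrt{\eta n}\big)+b^2nW\eps^2+\eta\,b^2ns .
\end{equation}
\end{proposition}

We sketch the idea. After seeing $Y$, we move $\mu$ by about $\eta b$ per coordinate, in a direction that spreads out its posterior. This destroys an $\eta$ fraction of the mutual information. We then show that the algorithm can be simulated almost as well from the moved parameter, so little information can have been destroyed. The simulator works in windows of $W$ steps and has three costs, which match the three terms of \eqref{eq-info}.
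\begin{enumerate}
\item It guesses the secret state at the start of each window, at a cost of $s$ bits.
\item The first-order effect of the move on a window is the score of that window's own samples. Privacy makes it small.
\item The second-order effect is $\eta^2b^2s$ per step, and not $\eta^2b^2d$, because the direction of the move looks Gaussian to an observer with $s$ bits.
\end{enumerate}
The move is too large for a Taylor expansion. The next lemma takes the place of one. Write $\mathsf P_\rho h(v)=\E_{Z\sim\gamma}\,h(\rho v+\sqrt{1-\rho^2}\,Z)$.

\begin{lemma}[Gaussian Shift]\label{lem-shift}
Let $\nu$ be a probability measure with bounded density $h$ with respect to $\gamma$, and let $\KL(\nu')<\infty$. For $0<\rho<1$,
\[
\E_{v\sim\nu'}\log\mathsf P_\rho h(v)\ \ge\ \frac\rho{1-\rho^2}\langle\mean(\nu),\mean(\nu')\rangle-\frac{2\rho^2}{1-\rho^2}\big(\KL(\nu)+\KL(\nu')\big).
\]
\end{lemma}
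The proofs are in Sections~\ref{pf-shift} to~\ref{pf-lower}. They use privacy only through Lemma~\ref{lem-info}.

\subsection*{Discussions about $\ell_p$-setup for $1\le p\le2$}
Theorems~\ref{thm-upper} and~\ref{thm-lower} together give the minimax rate.

\begin{corollary}[Optimal Rate]\label{cor-rate}
If $1\le p\le2$, $C_0H^3\le s\le d$ and \eqref{eq-range} holds, then $\Risk_p(n,s)=\tilde\Theta(\min\{1,\Psi(n)\})$.
\end{corollary}

\begin{corollary}[Optimal Memory]\label{cor-memory}
Let $1\le p\le2$ and $n\eps^2\ge d^{3/5}$. Put $\Risk^*=1/\sqrt n+\sqrt d/(n\eps)$ and $s^*=\min\{d,\eps\sqrt{nd}\}$. Then $\tilde O(s^*)$ secret bits suffice for risk $\tilde O(\Risk^*)$. Conversely, $\Risk_p(n,s)\ge c\sqrt{s^*/s}\,\Risk^*$ whenever $1\le s^*/s\le(n\eps^2)^{5/4}d^{-3/4}$.
\end{corollary}
\begin{proof}
At $s=s^*\ge d^{4/5}$, every term of $\bar\Psi(n)$ is at most $\Risk^*$. If $n\eps^2\ge d$, the converse comes from $\alpha_1$. Otherwise $\Risk^*\le2\alpha_3$ and $\alpha_2=\alpha_3\sqrt{s^*/s}$, and the condition on $s^*/s$ implies $\alpha_2\le\sqrt{s/d}\le1$.
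\end{proof}

Since $\Risk_p$ is nonincreasing in $s$, still smaller memories cannot help.

\begin{remark}
The inner minimum in Theorem~\ref{thm-lower} equals $\alpha_3\min\{(\eps\sqrt{nd}/s)^{1/2},(\eps^2n^{4/3}/s)^{3/10}\}$. For smaller $n$, the unrestricted rate therefore still needs $\min\{\eps\sqrt{nd},\eps^2n^{4/3}\}$ bits, compared with $n\eps^2$ without privacy.
\end{remark}

\subsection{$\ell_p$-setup for $2<p\le\infty$}
\begin{proposition}[Overfitting Bound]\label{prop-overfit}
Run an $(\eps,\delta)$-DP algorithm with $s$ secret bits on i.i.d.\ samples from a distribution $P$ on a finite set. For every $[-1,1]$-valued function $h$ determined by the transcript,
\[
\E\sum_{t=1}^n\big(h(x_t)-\E_{x\sim P}h(x)\big)\lesssim\sqrt{ns}\,\log(2n).
\]
\end{proposition}

\begin{theorem}[Lower Bound for $p>2$]\label{thm-largep}
$\displaystyle\Risk_p(n,s)\ge c\,d^{-1/p}\min\Big\{1,\frac d{\sqrt{sn}\,\log(2n)}\Big\}$.
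\end{theorem}
Both are proved in Section~\ref{pf-largep}. If $s\le d\le n\eps^2$, then $\bar\Psi(n)\le4\alpha_1$. Hence Theorem~\ref{thm-upper} is optimal up to logarithms for $n\ge\max\{d/\eps^2,d^2/s\}$.

\subsection{Conversion from Excess Risk to Regret Bounds}
Let $\mathrm{Reg}(T)=\sum_{t<T}(F(\theta_t)-\min_{\mathcal C}F)$. Summing Theorem~\ref{thm-upper} bounds its expectation from above. The average of the released points is a function of the transcript, so our lower bounds apply to $\E\,\mathrm{Reg}(T)/T$. Under the conditions of Corollary~\ref{cor-rate} with $n=T$, the minimax expected regret is thus
\[
\tilde\Theta\Big(\min\Big\{T,\ \sqrt{\frac{dT}s}+\frac{d^{3/4}T^{1/4}}{\sqrt{s\eps}}+\frac{\sqrt d}\eps\Big\}\Big).
\]

\section{The $\ell_1$ Ball and DP High Dimensional Bandits}\label{sec-bandit}
The risk $\Risk_1$ is a worst case over constraint sets. When $\mathcal C$ is the $\ell_1$ ball itself, an unrestricted curator avoids any polynomial dependence on $d$ \cite{AFKT,Han}. We show that a curator with a small state cannot.

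For bandits we consider learners that obtain joint privacy in the manner of \cite{Han}. The arm at time $t$ is chosen from the current context and $Y_{<t}$. The context, arm and reward then enter the update of $(Y_t,S_t)$. The transcript is $(\eps,\delta)$-DP with respect to the context and rewards of one round.

\begin{theorem}\label{thm-l1}
Let $d\ge4$, and consider algorithms with $s$ secret bits.
\begin{enumerate}
\item For $f(\theta,x)=-\langle\theta,x\rangle$ on the unit $\ell_1$ ball with $x\in\{\pm1\}^d$, the worst-case expected excess risk is at least $\frac1{64}\min\{1,\sqrt{d/(sn)}\}$.
\item Consider the two-armed linear bandit with uniform contexts in $\{\pm1\}^d$, rewards in $\{\pm1\}$ and arm parameters $\pm e_j/2$. For some $j$, the expected regret is at least $\frac18\min\{T,d/(64s)\}$.
\end{enumerate}
\end{theorem}
These bandit instances are $1$-sparse, with identity covariance and a constant gap. The proof is in Section~\ref{pf-l1}.

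\section{Conclusions}
We have determined the excess risk of private online convex optimization as a function of its secret state, in the range \eqref{eq-range} for $1\le p\le2$ and for large samples when $p>2$. Privacy and memory interact through the term $d^{3/4}/(n^{3/4}\sqrt{s\eps})$, which places the memory needed for the optimal rate at $\min\{d,\eps\sqrt{nd}\}$. We conjecture that this term remains a lower bound at coarse accuracy. It is also open whether it can be attained in polynomial time, or without smoothness.

\appendix
\section{Proofs of Section~\ref{sec-upper}}
\subsection{Proof of Proposition~\ref{prop-mean}}\label{pf-mean}
Call a probability \emph{negligible} if it is at most $(2ndH)^Ce^{-cH}$, with $c,C$ independent of $C_0$. For large $C_0$, all negligible terms below add up to less than $\delta/(10n)$.

\begin{lemma}\label{lem-code}
For fixed $y$ and $K\sim\pi_y$, we have $c_K\sim\mathcal N(y,\sigma^2I_g)$. Moreover, fix a finite set $\mathcal Y\subset\R^g$ of diameter at most $\sigma/(12\sqrt H)$. Except with probability $C|\mathcal Y|^2e^{-H/2}$ over the codebook, there is a set of points $\mathcal K$ such that, for all $y,y'\in\mathcal Y$:
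\begin{enumerate}
\item $\pi_y(\mathcal K)\ge1-H^2e^{-H/2}$;
\item $\mathcal K\subset\mathcal L(y)$, and the labels in $\mathcal L(y)$ are distinct;
\item $\big|\log\frac{\pi_y(i\mid\mathcal K)}{\pi_{y'}(i\mid\mathcal K)}\big|\le12\sqrt H\,\|y-y'\|/\sigma\le1$ for all $i\in\mathcal K$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the mapping theorem, the numbers $t_i(y)$ form a unit-rate Poisson process with independent marks $c_i\sim\mathcal N(y,\sigma^2I_g)$. Since $\pi_y$ does not depend on the marks, the first claim follows.

Put $u=\|y-y'\|/\sigma$. Then $\log(t_i(y)/t_i(y'))=u\xi_i-u^2/2$, where the $\xi_i$ are standard normal marks. Each of the following fails with probability $O(e^{-H/2})$:
\begin{itemize}
\item $|\xi_i|\le2\sqrt H$ on $\mathcal L(y)$, as the expected number of violations is at most $e^H\cdot2e^{-2H}$;
\item the labels in $\mathcal L(y)$ are distinct, as the expected number of collisions is at most $e^{2H}2^{-5H}$;
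\item $\min_it_i(y)\le H$;
\item the sum of $t_i(y)^{-2}$ over $t_i(y)>e^{H-2}$ is at most $e^{-H/2}$, as its mean is $e^{2-H}$.
\end{itemize}
Suppose that they hold for all $y,y'$. Then $|\log(t_i(y)/t_i(y'))|\le3\sqrt Hu\le1/4$ on $\mathcal L(y)$. Fix $y_0\in\mathcal Y$ and let $\mathcal K=\{i:t_i(y_0)\le e^{H-1}\}$. For every $y$ we get $\{i:t_i(y)\le e^{H-2}\}\subset\mathcal K\subset\mathcal L(y)$, which gives 1 and 2. On $\mathcal K$, each weight and the total weight change by a factor of at most $e^{6\sqrt Hu}$, which gives 3.
\end{proof}

\paragraph{Memory.}
The slots $\tau_b$ and the labels of one round take $O(JH)$ bits. At any time, $O(J/r+H)$ vectors of $g$ counters are stored, with $O(H)$ bits per counter. As $r\le J$, the total is $O(JH^3)\le s$.

By a Chernoff bound, dropping the conditioning on the $\tau_b$ changes their law negligibly in total variation. We treat them as independent from now on. We also define all $K_b$ and all alarm coins as if the algorithm never halted.

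\paragraph{Privacy.}
Fix two neighboring streams, and mark quantities of the second by primes. Let $\bar z_l$ be the mean of slot $l$. By the Johnson--Lindenstrauss concentration bound and $g\ge H$, except with negligible probability every $M_b$ preserves the norms of $z_t-z_t'$ and of all $\bar z_l-\bar z_1$ within a factor $2$. Fix such an $O$. Rounding moves each $M_bz_t$ by at most $1/(2m\sqrt{d'})$. Hence $\|y_{b,l}-y'_{b,l}\|\le5/m$ in the slot of the changed sample, and the difference is zero in all other slots.

\emph{The alarm.} Let $l_{\rm stop}\le\infty$ be the first slot at which it fires, and let $p_l$ be its probability at slot $l$. The log-odds differ between the streams by at most $\epsilon=\eps/(6H)$. Therefore
\[
\frac{p_l}{p_l'}\le e^\epsilon,\qquad\frac{1-p_l}{1-p_l'}\le1+(e^\epsilon-1)p_l\le e^{2\epsilon p_l}.
\]
Outcomes with $\sum_{l<l_{\rm stop}}p_l\le H$ have likelihood ratio at most $e^{\eps/2}$. The other outcomes have total probability at most $e^{-H}$.

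\emph{The codewords.} Let $l^*\le\infty$ be the first slot with $\Delta_l>3\Delta$. If it is finite, then $\Delta'_{l^*}>2\Delta$. So under both streams $l_{\rm stop}\le l^*$, except with probability $e^{-H}$. For $l<l^*$ and every $b$,
\[
\|y_{b,l}-y_{b,1}\|\le4(3\Delta+1/m)+1/m\le13\Delta .
\]
Thus $\{y_{b,l},y'_{b,l}:l<l^*\}$ has diameter at most $28\Delta$, and it does not depend on the codebooks. Fix codebooks for which Lemma~\ref{lem-code} provides sets $\mathcal K_b$.

Consider the blocks with $\dec(b)<l^*$. At negligible cost in total variation, draw their $K_b$ from $\pi_{y_{b,\tau_b}}(\cdot\mid\mathcal K_b)$. Every decoding before $l^*$ then returns $K_b$. Apart from the event $l_{\rm stop}>l^*$, the transcript is now the same function of $l_{\rm stop}$ and these $K_b$ under both streams. These variables are independent, and $K_b$ has law
\[
\bar\pi_b=\frac1r\sum_l\pi_{y_{b,l}}(\cdot\mid\mathcal K_b),
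\]
where $l$ runs over the first $r$ slots of its round. At most $J$ of these mixtures change, each in one component. By part 3 of the lemma, that component is at most $e\,\bar\pi_b$, and it changes by a factor of at most $e^{\epsilon_0}$, where $\epsilon_0=60\sqrt H/(m\sigma)\le1$. The same holds with the streams exchanged, so
\[
\Big|\log\frac{\bar\pi_b'}{\bar\pi_b}\Big|\le\frac{e(e^{\epsilon_0}-1)}r\le\frac{5\epsilon_0}r\le\frac\eps{4\sqrt{JH}} .
\]
By advanced composition \cite[Theorem 3.20]{DR}, the joint laws of the $K_b$ are $(\eps/2,e^{-H})$-indistinguishable. Adding the alarm and the negligible terms gives $(\eps,\delta)$-DP.

\paragraph{Accuracy.}
If $m=0$, then $\bar\Psi(N)=\tilde\Omega(1)$ and there is nothing to prove. Otherwise, McDiarmid's inequality gives $\|\bar z_l-\mu\|\le3\sqrt{H/m}$ for all $l$, except with negligible probability. Then $\Delta_l\le13\sqrt{H/m}$, so $l^*=\infty$ and $p_l\le e^{-H}$. Hence, except with negligible probability, the algorithm does not halt and recovers every $K_b$. The last step at most doubles the error and caps it at $2\varrho$. It is therefore enough to bound the error of
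\[
\tilde\mu=\frac g{d'}\sum_bM_b^\top c_{b,K_b},\qquad
\tilde\mu-\mu=\sum_l\Pi_l(\bar z_l-\mu)+e_{\rm round}+e_{\rm noise}.
\]
Here $\Pi_l=\sum_{b:\tau_b=l}O_b^\top O_b$ and $\|e_{\rm round}\|\le\varrho/m$. By Lemma~\ref{lem-code}, $e_{\rm noise}\sim\mathcal N(0,\frac{g\sigma^2}{d'}I)$. We may assume $q\ge2$, since for $q<2$ the $\ell_q$ error on $\R^d$ is at most $\chi_p$ times the Euclidean error. Then $\E\|e_{\rm noise}\|_q\lesssim\varrho\sigma\sqrt{gH}$.

A Haar projection $\Pi$ of rank $k$ satisfies $\Pi w=aw+\sqrt{a(1-a)}\,\|w\|\,\omega$, where $\E a=k/d'$ and $\omega$ is an independent uniform unit vector in $w^\perp$. We have $\E\|\omega\|_q^2\lesssim Hd'^{2/q-1}$ and $\|w\|^2\le d'^{1-2/q}\|w\|_q^2$. Hence $\E\|\Pi w\|_q^2\lesssim H(k/d')\|w\|_q^2$.

Nemirovski's inequality \cite{DGVW} states that $\E\|\sum_i\xi_i\|_q^2\lesssim\log(2d')\sum_i\E\|\xi_i\|_q^2$ for independent centered vectors in $\R^{d'}$. Apply it across slots, given $O$ and the $\tau_b$, and again within each slot. The ranks add up to $d'$, so $\E\|\sum_l\Pi_l(\bar z_l-\mu)\|_q^2\lesssim H^3\varrho^2/m$. By the choice of $r$,
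\[
\frac{\E\|\tilde\mu-\mu\|_q}\varrho
=\tilde O\Big(\sqrt{\frac rm}+\frac{\sqrt r}{m\eps}+\frac{\sqrt{J/r}}{m\eps}\Big)
=\tilde O\Big(\frac1{\sqrt m}+\frac{J^{1/4}}{m^{3/4}\sqrt\eps}+\frac J{\sqrt d\,m\eps}+\frac{J^{1/4}}{m\eps}\Big).
\]
Substituting $m\ge NJ/(8d)$ and $J=\tilde\Omega(\min\{s,d\})$ gives $\tilde O(\bar\Psi(N))$. \qed

\subsection{Proof of Theorem~\ref{thm-upper}}\label{pf-upper}
If $k^->0$, then $k^->k/2$ and $\|w_k-w_{k^-}\|_p\le4DN_k/k$. If $k^-=0$, then $N_k=k$. In both cases $\|z\|_q\le\varrho$, as Algorithm~\ref{alg-mean} requires.

No secret state passes between calls, and each sample enters one call. Given the earlier transcript, that call is private, and all later messages are a post-processing of it. This proves the claims on memory and privacy.

The estimate $G_k$ sums the increments with indices $j=k,k^-,(k^-)^-,\dots$. There are at most $1+\log_2k$ of them, each exceeds $k/2$, and their targets telescope to $\nabla F(w_k)$. Since $N\bar\Psi(N)$ is nondecreasing, $B_j\bar\Psi(N_j)\le2(L+4\beta D)\bar\Psi(k)$. So $e_k=\E\|G_k-\nabla F(w_k)\|_q$ is $\tilde O((L+\beta D)\chi_p\bar\Psi(k))$.

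Let $h_k=\E F(w_k)-\min_{\mathcal C}F$. Smoothness, convexity and the choice of $v_k$ give
\[
h_{k+1}\le\frac{k-1}{k+1}h_k+\frac{2De_k}{k+1}+\frac{2\beta D^2}{(k+1)^2}.
\]
Multiply by $k(k+1)$ and sum over $k\le K$. This yields $h_{K+1}\le\tilde O(D(L+\beta D)\chi_p\bar\Psi(K))$. Finally, $\sum_{k\le K}N_k\le K(1+\log_2K)$, so $K\gtrsim t/\log(2t)$ steps are complete at time $t$. \qed

\section{Proofs of Section~\ref{sec-lower}}
We use the following standard facts on the F\"ollmer drift \cite{Follmer,Lehec}.
\begin{itemize}
\item[(F1)] If $B$ is a Brownian motion and $u$ is a drift adapted to the same filtration, then $\KL(\law(B_1+\int_0^1u))\le\frac12\E\int_0^1\|u\|^2$.
\item[(F2)] Let $\zeta\sim\nu$ with $\KL(\nu)<\infty$. After adjoining an independent Brownian bridge, one can write $\zeta=B_1+\int_0^1u$ with equality in (F1), and with $\E u_\tau=\mean(\nu)$ for almost every $\tau$.
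\end{itemize}
If $\nu$ has a bounded density with respect to $\gamma$, the drift in (F2) is a smooth function of time and position before time $1$. Its equation then has a unique strong solution. So $u$ is a non-anticipating function of $B$, and it can be driven by any Brownian motion.

\subsection{Proof of Lemma~\ref{lem-shift}}\label{pf-shift}
Write $v=B_1+\int u'\sim\nu'$ as in (F2). Let $B''$ be a Brownian motion independent of this construction, and put $B'=\rho B+\sqrt{1-\rho^2}B''$. Drive the drift $u$ of $\nu$ by $B'$, so that $X=B_1'+\int u\sim\nu$. The pair $\big(v,(X-\rho v)/\sqrt{1-\rho^2}\big)$ is the endpoint of $(B,B'')$ with drift $\big(u',(u-\rho u')/\sqrt{1-\rho^2}\big)$. Apply (F1) to this pair, and subtract $\KL(\nu')=\frac12\E\int\|u'\|^2$ by the chain rule. This gives
\[
\E\,\KL\big(\law(X\mid v)\,\big\|\,\mathcal N(\rho v,(1-\rho^2)I)\big)\le\frac{\E\int\|u-\rho u'\|^2}{2(1-\rho^2)} .
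\]
Since $\E\log h(X)=\KL(\nu)$, the Donsker--Varadhan inequality given $v$ implies
\begin{equation}\label{eq-dv}
\E\log\mathsf P_\rho h(v)\ge\KL(\nu)-\frac{\KL(\nu)+\rho^2\KL(\nu')-\rho\,\E\int\langle u,u'\rangle}{1-\rho^2}.
\end{equation}
Now $u_\tau-\mean(\nu)$ is a centered function of $B'$. Averaging it over $B''$ multiplies its $k$-th Wiener chaos by $\rho^k$, so its $L^2$ norm shrinks by a factor of at least $\rho$. The drift $u'$ does not depend on $B''$. By Cauchy--Schwarz,
\[
\E\int\langle u,u'\rangle\ge\langle\mean(\nu),\mean(\nu')\rangle-2\rho\sqrt{\KL(\nu)\KL(\nu')} .
\]
Insert this in \eqref{eq-dv} and use $2\sqrt{xy}\le x+y$. \qed

\subsection{Proof of Proposition~\ref{prop-info}}\label{pf-info}
Samples and states take finitely many values. Hence each kernel has a density $k_t(y_t,\varsigma'\mid y_{<t},\varsigma,x)$ with respect to a measure that depends only on $y_{<t}$. All densities below refer to these measures. Given $\mu$, the pair $(A_t,Z_t)$ acts only through $x_t$, so Lemma~\ref{lem-info} gives
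\begin{equation}\label{eq-two}
I(A_t,Z_t;Y\mid\mu)\le2\eps^2,\qquad I(A_t,Z_t;Y,S\mid\mu)\le4s .
\end{equation}

\paragraph{The first bound.}
The score of the transcript is $\nabla_\mu\log\mathsf p(Y\mid\mu)=\sum_t\E[Z_t\mid\mu,Y]$. By the Gaussian log-Sobolev inequality, $I(\mu;Y)$ is at most $b^2/2$ times its second moment. Each summand has second moment at most $4\eps^2$, which gives $2b^2n^2\eps^2$. The score is also a conditional expectation of $\sum_t\E[Z_t\mid\mu,Y,S]$. These summands are martingale differences with second moment at most $8s$, which gives $4b^2ns$.

\paragraph{Reduction of \eqref{eq-info} to a narrow prior.}
Fix $\mu_0\in\R^d$ and $0<a\le1/4$ with $\eta a^4n\le c_1$, where $c_1$ is a small constant. Let $\mu=\mu_0+a\zeta$ with $\zeta\sim\gamma$, and put $\Inf=I(\zeta;Y)<\infty$. We will show that
\begin{equation}\label{eq-narrow}
\Inf\lesssim\frac{ns}{\eta W}+a^2nW\eps^2+\eta a^2ns .
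\end{equation}
To deduce \eqref{eq-info}, take $a^2=\min\{b^2,\sqrt{c_1/(\eta n)}\}$ and $\mu_0\sim\mathcal N(0,(b^2-a^2)I)$. Entropy contraction for the Ornstein--Uhlenbeck semigroup gives $I(\mu_0;Y)\le(1-a^2/b^2)I(\mu;Y)$. Hence $I(\mu;Y)\le(b^2/a^2)I(\mu;Y\mid\mu_0)$, and $b^2/a^2\lesssim1+b^2\sqrt{\eta n}$.

\paragraph{Step 1: a less informative parameter.}
Apply (F2) to $\zeta$, conditionally on $Y$. This writes $\zeta=v+U$, where $v=B_1\sim\gamma$ is independent of $Y$, and $U=\int u$ with $\frac12\E\int\|u\|^2=\Inf$. In particular $\E\|U\|^2\le2\Inf$. Define
\[
\zeta'=v+\frac{1-\eta a^2}{1+\eta}\,U .
\]
By (F1), conditionally on $Y$,
\begin{equation}\label{eq-gain}
I(\zeta';Y)\le\E\,\KL(\law(\zeta'\mid Y))\le\frac\Inf{(1+\eta)^2}\le\Big(1-\frac{3\eta}4\Big)\Inf .
\end{equation}

\paragraph{Step 2: a simulator.}
Cut $[n]$ into at most $2n/W$ consecutive windows $\mathcal W_i$ of length at most $W$. Let $\Hist_i$ be the transcript up to the end of window $i$, with $\Hist_0=Y_0$. Put $\rho=\eta a\sqrt{1+a^2}\le1/2$. Given $\zeta'$ and $\Hist_{i-1}$, the simulator starts window $i$ from a uniformly random secret state. It feeds the algorithm the signs of
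\[
\mu_0+a(1+\eta)\zeta'+(1-\eta a^2)A+\sqrt{1-\rho^2}\,Z ,
\]
with fresh $A,Z\sim\gamma$ at each step. The coefficients are chosen so that
\begin{equation}\label{eq-id}
\mu_0+a(1+\eta)\zeta'+(1-\eta a^2)A=\mu+A+\rho\,V(A),\qquad V(A)=\frac{v-a(A+aU)}{\sqrt{1+a^2}} .
\end{equation}
Let $\mathsf q_i$ be the simulator's density of the messages of window $i$, given $(\zeta',\Hist_{i-1})$. Let $\mathsf p_i$ be their true density given $(\mu,\Hist_{i-1})$. Both are evaluated at the true transcript. With the true law of $Y_0$, the $\mathsf q_i$ define a conditional density $\mathsf q(Y\mid\zeta')$. Nonnegativity of relative entropy gives
\begin{equation}\label{eq-ba}
I(\zeta';Y)\ge\E\log\frac{\mathsf q(Y\mid\zeta')}{\mathsf p(Y)}=\Inf+\sum_i\E\log\frac{\mathsf q_i}{\mathsf p_i}.
\end{equation}

\paragraph{Step 3: the likelihood ratio of a window.}
Let $\omega_t=(Y_{\le t},S_{t-1},S_t,X_t)$. Given $(\mu,\omega_t)$, the vector $Z_t$ has a law $\nu_t$ whose density with respect to $\gamma$ is
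\[
h_t(z)\propto k_t\big(Y_t,S_t\mid Y_{<t},S_{t-1},\sign(X_t+z)\big).
\]
This density is bounded and depends only on $\omega_t$.

Expand $\mathsf p_i$ and $\mathsf q_i$ as sums over the secret states of the window, including its initial state, and as integrals over the $A_t$. The initial state has weight $2^{-s}$ in $\mathsf q_i$ and weight at most $1$ in $\mathsf p_i$. By \eqref{eq-id}, the factor of step $t$ in $\mathsf q_i$ is $\mathsf P_\rho h_t(V(A_t))$ times its factor in $\mathsf p_i$. So $\mathsf q_i/\mathsf p_i$ is at least $2^{-s}$ times the average of $\prod_{t\in\mathcal W_i}\mathsf P_\rho h_t(V(A_t))$. The average is over the posterior of the states and the $A_t$ given $(\mu,\Hist_i)$, with $v$ and $U$ held fixed.

Draw a copy of these hidden variables from that posterior, independently of $(v,U,Y)$ given $(\mu,\Hist_i)$. Mark the copy by tildes, and put $V_t=V(\tilde A_t)$. Jensen's inequality gives
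\begin{equation}\label{eq-jensen}
\E\log\frac{\mathsf q_i}{\mathsf p_i}\ge-s\log2+\sum_{t\in\mathcal W_i}\E\log\mathsf P_\rho\tilde h_t(V_t).
\end{equation}
The logarithms on the right are integrable, because $\mathsf P_\rho\tilde h_t(V_t)$ lies between two ratios of Gaussian orthant probabilities. We apply Lemma~\ref{lem-shift} given $\tilde\omega_t$, to the measures $\tilde\nu_t$ and $\nu_t'=\law(V_t\mid\tilde\omega_t)$.

\paragraph{Step 4: the second-order terms.}
The tuples $(\mu,\Hist_i,\tilde\omega_t)$ and $(\mu,\Hist_i,\omega_t)$ have the same law. Hence $\E\,\KL(\tilde\nu_t)=I(Z_t;\omega_t)\le4s$ by \eqref{eq-two}.

For $\nu'_t$, note that $\big(V_t,(\tilde X_t-\mu_0)/\sqrt{1+a^2}\big)$ is a rotation of $(v,\tilde A_t+aU)$, and that $v\sim\gamma$ given $Y$. The two states carry at most $2s\log2$ nats. Using the chain rule and then convexity,
\begin{align*}
\E\,\KL(\nu'_t)&\le2s+\E\,\KL(\law(V_t\mid Y,\tilde X_t))\\
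&\le2s+\E\,\KL\big(\law(v,\tilde A_t+aU\mid Y)\,\big\|\,\gamma\otimes\gamma\big)\\
&\le2s+\E\,\KL(\law(\tilde A_t+aU\mid v,U,Y)).
\end{align*}
Given $(v,U,Y)$, the vector $\tilde A_t$ has law $\law(A_t\mid\mu,\Hist_i)$, whose expected divergence is at most $2\eps^2$ by \eqref{eq-two}. Translating a measure $\nu$ by $w$ changes its divergence to $\KL(\nu)+\langle w,\mean(\nu)\rangle+\|w\|^2/2\le2\KL(\nu)+\|w\|^2$. Therefore
\begin{equation}\label{eq-second}
\E\,\KL(\tilde\nu_t)+\E\,\KL(\nu_t')\le6s+4\eps^2+2a^2\Inf\le10s+2a^2\Inf .
\end{equation}

\paragraph{Step 5: the first-order term.}
For $t\in\mathcal W_i$, put $g_t=\E[Z_t\mid\mu,\Hist_i]$. We have
\[
\E[\mean(\tilde\nu_t)\mid v,U,Y]=g_t,\qquad
\E\langle\mean(\tilde\nu_t),\tilde A_t\rangle=\E\langle Z_t,A_t\rangle=0,\qquad
\E\langle g_t,\zeta\rangle=0 .
\]
Since $v-a^2U=\zeta-(1+a^2)U$, it follows that
\[
\E\langle\mean(\tilde\nu_t),\mean(\nu'_t)\rangle=\E\langle\mean(\tilde\nu_t),V_t\rangle=-\sqrt{1+a^2}\;\E\langle g_t,U\rangle .
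\]
By \eqref{eq-two}, $\E\|g_t\|^2\le4\eps^2$. The window sums $\sum_{t\in\mathcal W_i}g_t$ are martingale differences for the filtration generated by $(\mu,\Hist_i)$. Hence $\E\|\sum_tg_t\|^2\le4nW\eps^2$, and
\begin{equation}\label{eq-first}
\Big|\sum_t\E\langle g_t,U\rangle\Big|\le\sqrt{8nW\eps^2\,\Inf}.
\end{equation}

\paragraph{Step 6: conclusion.}
Combine \eqref{eq-gain}, \eqref{eq-ba} and \eqref{eq-jensen} with Lemma~\ref{lem-shift}, \eqref{eq-second} and \eqref{eq-first}. As $\rho\le2\eta a$,
\[
\eta\,\Inf\lesssim\frac{ns}W+\eta a\eps\sqrt{nW\Inf}+\eta^2a^2n\,(s+a^2\Inf).
\]
Divide by $\eta$. The term $\eta a^4n\Inf\le c_1\Inf$ is absorbed on the left, and so is the factor $\sqrt\Inf$ by the AM--GM inequality. This proves \eqref{eq-narrow}. \qed

\subsection{Proof of Theorem~\ref{thm-lower}}\label{pf-lower}
Take $\mathcal C=d^{-1/p}[-1,1]^d$ and $f(\theta,x)=-d^{-1/q}\langle\theta,x\rangle$, with the samples \eqref{eq-hard} and $\mu\sim\mathcal N(0,b^2I)$, $b\le1/4$. Then $\E[x_{t,j}\mid\mu]=\psi(\mu_j)$, where $\psi(u)=\mathrm{erf}(u/2)$ is odd and $1$-Lipschitz. With $w=d^{1/p}\theta_n$, the excess risk is $\frac1d\sum_j(|\psi(\mu_j)|-w_j\psi(\mu_j))$.

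We have $\E|\psi(\mu_j)|\ge c_2b$. For fixed $w$, the sum $\sum_jw_j\psi(\mu_j)$ is $\sqrt d$-Lipschitz in $\mu$ and has prior mean zero. Talagrand's transport inequality, applied given $Y$, bounds its expectation by $b\sqrt{2d\,I(\mu;Y)}$. So the expected excess risk is at least $c_2b/2$ whenever
\begin{equation}\label{eq-goal}
I(\mu;Y)\le c_2^2d/8 .
\end{equation}
The first bound of Proposition~\ref{prop-info} gives \eqref{eq-goal} for $b=c\min\{1,\max\{\alpha_1,\alpha_3\}\}$.

It remains to treat $\alpha=\min\{1,\alpha_2,\alpha_2^{4/5}(s/d)^{1/10}\}$. Let $M$ be a large constant. We may assume $\alpha\ge\sqrt M\max\{\alpha_1,\alpha_3\}$, since otherwise the previous case covers it. Choose
\[
b=c_3\alpha,\qquad\eta=\frac{M\alpha_1^2}{\alpha^2}\le1,\qquad W=\lceil W_0\rceil,\quad W_0=\frac{n\alpha_3^2}{\alpha^2}\le n .
\]
The identity $\alpha_2^4=n\alpha_1^4\alpha_3^2$ gives $W_0\ge\alpha^2/\alpha_1^4\ge1$, so $W\le2W_0$. It also gives $ns/(\eta W_0)=(d/M)\alpha^4/\alpha_2^4$. The three terms of \eqref{eq-info} are therefore at most
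\[
\frac dM\cdot\frac{\alpha^4}{\alpha_2^4}\Big(1+\sqrt M\,\alpha\sqrt{d/s}\Big)\le\frac{2d}{\sqrt M},\qquad2c_3^2d,\qquad c_3^2Md .
\]
Taking $M$ large and then $c_3$ small gives \eqref{eq-goal}. Finally, the inner minimum in the theorem equals $\alpha_2$ exactly when $\alpha_2\le\sqrt{s/d}$, that is, when $n\ge d^{5/3}s^{-4/3}\eps^{-2/3}$. \qed

\subsection{Proofs of Proposition~\ref{prop-overfit} and Theorem~\ref{thm-largep}}\label{pf-largep}
\begin{proof}[Proof of Proposition~\ref{prop-overfit}]
By appending ignored samples, assume that $n$ is a power of two and $\delta n\le2$. In this proof, inner products and norms are those of $L^2(P)$. For a dyadic interval $I$ ending at time $e_I$, let $\mathcal F_I$ be generated by $(Y_{\le e_I},S_{e_I})$, and define
\[
u_I(x)=\sum_{t\in I}\Big(\frac{\PP(x_t=x\mid\mathcal F_I)}{P(x)}-1\Big),\qquad
\bar u_I=\min\{u_I,10|I|\},\qquad\check u_I=u_I-\bar u_I\ge0 .
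\]
Note that $|\bar u_I|\le10|I|$. Let $\Phi_I=\E\|\bar u_I\|^2$. We will twice use the fact that $\E\max_\varsigma\xi_\varsigma\le s$ for $2^s$ variables with $\E e^{\xi_\varsigma}\le1$.

\emph{The clipped part is small.} We truncate as in \cite{RRST}. Let $\ell_t(x)=\PP(x_t=x\mid Y,x_{<t})/P(x)$. Comparing $x_t$ with an independent copy, privacy gives
\[
\PP(\ell_t(x_t)>2e)\le\tfrac12\PP(\ell_t(x_t)>2e)+\delta,
\]
so this probability is at most $2\delta$. For a set $E$ determined by $Y$, let $n_E$ count the $t\in I$ with $x_t\in E$ and $\ell_t(x_t)\le2e$. Revealing the samples in order, given $Y$, shows that $\E\exp(n_E-10|I|P(E))\le1$, because $2e(e-1)<10$. The set $E=\{\check u_I>0\}$ is one of $2^s$ sets determined by $Y$. Thus
\begin{equation}\label{eq-spike}
\E\langle\check u_I,1\rangle\le\E\Big[\sum_{t\in I}\mathbf 1\{x_t\in E\}-10|I|P(E)\Big]\le s+2\delta|I|\le5s .
\end{equation}

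\emph{Merging two intervals.} Let $I$ have halves $I_1<I_2$ of length $w$. Given $\mathcal F_{I_1}$, the samples of $I_1$ are independent of $\mathcal F_I=\mathcal F_{I_2}$. Hence $\E\langle\bar u_I,u_I\rangle=\E\langle\bar u_I,u_{I_1}+u_{I_2}\rangle$. Also $\bar u_I^2\le\bar u_Iu_I$ pointwise. With \eqref{eq-spike},
\[
\Phi_I\le\E\big[2\langle\bar u_I,u_I\rangle-\|\bar u_I\|^2\big]
\le\E\|\bar u_{I_1}+\bar u_{I_2}\|^2+Cws
\le\Phi_{I_1}+\Phi_{I_2}+2\E\langle\bar u_{I_1},u_{I_2}\rangle+C'ws .
\]
The function $\bar u_{I_1}$ is one of $2^s$ functions $\phi_\varsigma$, bounded by $10w$, that are determined by the messages before $I_2$. For each $\varsigma$,
\[
\langle\phi_\varsigma,u_{I_2}\rangle=\E\Big[\sum_{t\in I_2}\big(\phi_\varsigma(x_t)-\langle\phi_\varsigma,1\rangle\big)\ \Big|\ \mathcal F_{I_2}\Big].
\]
For $0<\lambda\le1/(20w)$, Jensen's inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give $\E\exp(\lambda\langle\phi_\varsigma,u_{I_2}\rangle-\lambda^2w\|\phi_\varsigma\|^2)\le1$. So $\E\langle\bar u_{I_1},u_{I_2}\rangle\le\lambda w\Phi_{I_1}+s/\lambda$. For the best $\lambda$ this is at most $2\sqrt{ws\Phi_{I_1}}+40ws$.

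Let $\kappa_j$ be the maximum of $\Phi_I/(s|I|)$ over $|I|=2^j$. We have shown that $\kappa_{j+1}\le\kappa_j+2\sqrt{\kappa_j}+C$, and $\kappa_0\le100$. Hence $\kappa_j\lesssim(j+1)^2$. The sum in the proposition has expectation $\E\langle h,u_{[n]}\rangle\le\sqrt{\Phi_{[n]}}+5s$. It is also at most $2n$, and $\min\{s,n\}\le\sqrt{sn}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-largep}]
Take $\mathcal C=d^{-1/p}[-1,1]^d$, $f(\theta,x)=-\langle\theta,x\rangle$ and $P_\mu(\pm e_j)=(1\pm\mu_j)/(2d)$, with $\mu$ uniform on $[-a,a]^d$ and $a\le1/2$. With $w=d^{1/p}\theta_n$, the expected excess risk is $d^{-1/p}(a/2-\E\langle w,\mu\rangle/d)$. Integration by parts gives $\E[\mu_jw_j]=\E\big[\frac{a^2-\mu_j^2}2\,\partial_{\mu_j}\E[w_j\mid\mu]\big]$. Differentiating the likelihood,
\[
\E\langle w,\mu\rangle=a^2\,\E\sum_th(x_t),\qquad
h(x)=\sum_j\frac{1-\mu_j^2/a^2}2\cdot\frac{w_jx_j}{1+\mu_jx_j}.
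\]
Given $\mu$, the function $h$ is determined by $Y$, is bounded by $1$ and has mean zero under $P_\mu$. Proposition~\ref{prop-overfit} gives $\E\langle w,\mu\rangle\lesssim a^2\sqrt{ns}\log(2n)$. Now take $a=\min\{1/2,\,cd/(\sqrt{ns}\log(2n))\}$.
\end{proof}

\section{Proofs of Section~\ref{sec-bandit}}\label{pf-l1}
\begin{proof}[Proof of Theorem~\ref{thm-l1}]
Let $P_0$ be uniform on $\{\pm1\}^d$, and let $P_j$ have density $1+ax_j$ with respect to $P_0$, where $a\le1/2$. Write $\PP_j$ for the law of $(Y,S)$ under $P_j$, and put $\bar x_t=\E_0[x_t\mid Y_{\le t},S_{\le t}]$. Then $d\PP_j/d\PP_0=\prod_t(1+a\bar x_{t,j})$. We use $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, together with $\E_0\|\bar x_t\|^2\le2I(x_t;Y,S)\le8s$. This gives $\sum_j\KL(\PP_0\,\|\,\PP_j)\le8a^2ns$. By Pinsker's inequality, every vector $w$ determined by $Y$ with $\|w\|\le1$ satisfies
\begin{equation}\label{eq-seek}
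\frac1d\sum_j\E_jw_j\le\frac1{\sqrt d}+4a\sqrt{\frac{ns}d}\le\frac34\qquad\text{if }a\le\frac1{16}\sqrt{\frac d{ns}} .
\end{equation}
The excess risk under $P_j$ is $a(1-\theta_{n,j})$, which proves the first part.

For the second part take $a=1/2$. Given $x\sim P_j$ and a fresh uniform sign $\xi$, use the context $\xi x$ and the rewards $(\xi,-\xi)$. This generates the stated bandit, so the learner becomes a private online algorithm on the samples $x_t$. Let $\pi_t(\phi)$ be the probability of arm 1 minus that of arm 2 in context $\phi$, given $Y_{<t}$. By Bessel's inequality, $w=\E_\phi[\pi_t(\phi)\phi]$ has $\|w\|\le1$. The conditional expected regret of round $t$ is $(1-w_j)/2$. By \eqref{eq-seek}, its average over $j$ is at least $1/8$ as long as $t-1\le d/(64s)$.
\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}\small
\bibitem{Allen} J. Allen, B. Ding, J. Kulkarni, H. Nori, O. Ohrimenko, S. Yekhanin. An algorithmic framework for differentially private data analysis on trusted processors. \emph{NeurIPS}, 2019.
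\bibitem{AJM} K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. \emph{COLT}, 2020.
\bibitem{AFKT} H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem{BHO} L. P. Barnes, Y. Han, A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem{BFTT} R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. \emph{NeurIPS}, 2019.
\bibitem{BGN} R. Bassily, C. Guzm\'an, A. Nandi. Non-Euclidean differentially private stochastic convex optimization: optimal rates in linear time. arXiv:2103.01278.
\bibitem{BUV} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem{CSOK} W.-N. Chen, D. Song, A. \"Ozg\"ur, P. Kairouz. Privacy amplification via compression. \emph{NeurIPS}, 2023.
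\bibitem{DSWZ} I. Dinur, U. Stemmer, D. P. Woodruff, S. Zhou. On differential privacy and adaptive data analysis with bounded space. arXiv:2302.05707, 2023.
\bibitem{DJW} J. C. Duchi, M. I. Jordan, M. J. Wainwright. Privacy aware learning. \emph{J. ACM}, 2014.
\bibitem{DGVW} L. D\"umbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly}, 2010.
\bibitem{DL} C. Dwork, J. Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem{DNPRY} C. Dwork, M. Naor, T. Pitassi, G. Rothblum, S. Yekhanin. Pan-private streaming algorithms. \emph{ICS}, 2010.
\bibitem{DR} C. Dwork, A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{ELM} A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209, 2026.
\bibitem{Follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985.
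\bibitem{GLMRT} A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. \emph{SODA}, 2010.
\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019.
\bibitem{Han} Y. Han, Z. Liang, Z. Liang, Y. Wang, Y. Yao, J. Zhang. On private online convex optimization: optimal algorithms in $\ell_p$-geometry and high dimensional contextual bandits. arXiv:2206.08111, 2022.
\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2013.
\bibitem{LA} C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{LHV} J. Liu, R. van Handel, S. Verd\'u. Second-order converses via reverse hypercontractivity. \emph{Math. Stat. Learn.}, 2020.
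\bibitem{LCOL} Y. Liu, W.-N. Chen, A. \"Ozg\"ur, C. T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.
\bibitem{NSS} Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.
\bibitem{RRST} R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. \emph{FOCS}, 2016.
\bibitem{Shamir} O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NeurIPS}, 2014.
\bibitem{SD} J. Steinhardt, J. C. Duchi. Minimax rates for memory-bounded sparse linear regression. \emph{COLT}, 2015.
\bibitem{WZ} A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. \emph{IEEE Trans. Inf. Theory}, 1976.
\end{thebibliography}
\end{document}
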